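# On the Stability of Graph Filters under Arbitrary Cut-Preserving Edge Rewires

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph filter is expected to tolerate any number of edge rewires, provided that the community structure survives. Existing justifications use random graph models or assumptions that are themselves spectral. We study arbitrary weighted graphs and assume only that each cut changes by a factor of at most $1+\epsilon$. This is known not to imply spectral similarity. We prove that it does so outside a small number of dimensions. First, an exact identity equates the total spectral distortion with the average distortion of a random cut. It gives mean square error $O(\epsilon)$ for every integral Lipschitz filter on every graph. Second, every $n$-node graph has $j$ *anchor nodes* such that all cut-preserving rewirings have relative spectral error $O(\sqrt{\epsilon n/j})$ on the signals vanishing at the anchors. Third, for a graph with $k$ well-connected communities, $n$ can be replaced by $k$, which yields size-independent bounds for low pass filters. Explicit examples show that these rates are optimal.

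## 1. Introduction

Graph convolutional networks (GCNs) apply graph filters to a topology that may have been sampled, sparsified or changed since training. Their reliability depends on the *stability* of these filters, namely on how much the output moves when the graph does.

The standard bounds [2, 3, 4] scale with the distance between the two graph shift operators, and they are designed for small perturbations. Nguyen, He and Wai [1] asked what makes a filter stable when many edges are rewired, and proposed that the deciding factor is the community structure. They bounded the distance between low pass filters by the stop band gain and the change in the lowest eigenpairs. They then controlled these eigenpairs for two graphs drawn from the same planted partition model.

On a general graph, assuming that the eigenpairs are close comes near to assuming the conclusion. The combinatorial description of community structure is the *cut function*, which determines the conductance and the modularity of every partition. We therefore ask: *must a rewiring that approximately preserves the cuts also preserve the graph filters?*

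In operator norm the answer is no, because cut similarity is weaker than spectral similarity [5]. We show that on every graph the failure is confined to few dimensions, and we determine how many. Our contributions are:

- We prove an identity between the spectral distortion and the average cut distortion of any two connected graphs, see Theorem 1. If the cuts agree within $1+\epsilon$, the Laplacians agree within $1+\delta$ outside $4\epsilon n/\delta^2$ dimensions. Mean square stability follows, with no condition on degrees, weights or spectral gaps, see Corollary 1.
- We show that the exceptional dimensions can be removed *before the rewiring is known*, by grounding a few nodes, see Theorem 2. Grounding a suitable one percent of the nodes turns every $(1+\epsilon)$ cut approximation into a $(1+O(\sqrt\epsilon))$ spectral approximation.
- For graphs with $k$ communities, we bound the graph filter distance by $O(\sqrt{\epsilon k})$ with no stop band term. The mean square error per pass band dimension is $O(\epsilon\log(1/\epsilon))$, regardless of $n$ and $k$. See Theorem 3 and Corollary 2.

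**Related Works.** Stability under large perturbations is known for random graph models [1, 6] and for spectrally similar graphs [7]. Our hypothesis is the weaker guarantee provided by cut sparsifiers [8]. Earlier passages from cuts to spectra lose a factor given by the conductance [9], or have an additive error on the scale of the degree [10]. Neither gives a relative error tending to zero at frequencies far below the degree. To our knowledge, no such guarantee was known for general graphs, even on a subspace.

Theorem 1 rests on Kirchhoff's two-forest formula. Counting two-forests by their cuts in a single graph appears in [11, 12]. The proof of Theorem 2 borrows random elimination orders from [13], the fact that walks quickly meet random terminals from [14], and the $K$-functional from interpolation theory [15].

**Notations.** We write $\|\cdot\|_2$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\sigma_i$ for the $i$th largest singular value, and $L^+$ for the pseudoinverse. Hats mark quantities of the rewired graph. The letter $C$ denotes absolute constants.

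## 2. Preliminaries

**Graphs and Graph Signals.** All graphs are undirected and connected, with weights $w_{uv}\ge0$ on a node set $V$ of size $n\geq 2$. Let $D={\rm Diag}(d_v)$ be the degree matrix and $L$ the unnormalized Laplacian. For a signal $x$ and a pair $e=\{u,v\}$, put $|\nabla_e x|=|x_u-x_v|$ and
$$
\mathcal E(x)=x^\top Lx=\sum_e w_e|\nabla_e x|^2,\qquad {\rm TV}(x)=\sum_e w_e|\nabla_e x|.
$$
The weight of the cut $A\subseteq V$ is $c(A)=\mathcal E(\mathbf 1_A)$. The random walk moves from $u$ to $v$ with probability $w_{uv}/d_u$. The graph shift operator (GSO) $S$ is either $L$ or $L_{\sf norm}=D^{-1/2}LD^{-1/2}$. Its eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$, with orthonormal eigenvectors $\mathbf v_i$.

**Graph Filters.** A frequency response $h$ defines the filter $\mathcal H(S)=\sum_i h(\lambda_i)\mathbf v_i\mathbf v_i^\top$. We use two regularity conditions. The first is the integral Lipschitz condition of [2]. The second is similar to the Cayley smoothness of [3].

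**H1.** $|h(a)-h(b)|\le 2C_h|a-b|/(a+b)$ for all $a,b\ge0$ with $a+b>0$.

**H2.** $h(\lambda)=f(\bar\lambda/(\bar\lambda+\lambda))$ for a cutoff $\bar\lambda>0$ and some $f\in C^2[0,1]$. We put $C_f=\|f'\|_\infty+\|f''\|_\infty$.

The low pass filters $e^{-S/\bar\lambda}$ and $R:=(I+S/\bar\lambda)^{-1}$ satisfy both conditions with absolute constants, however small $\bar\lambda$ is.

**Stability of Graph Filters.** We measure stability by
$$
\mathbb D_{\mathcal H}=\|\mathcal H(S)-\mathcal H(\hat S)\|_2,\qquad 
\mathbb F_{\mathcal H}=\|\mathcal H(S)-\mathcal H(\hat S)\|_F .
$$
The first is the graph filter distance of [1]. The square of the second is the expected squared output error under white excitation. Expanding in the two eigenbases gives
$$
\mathbb F_{\mathcal H}^2=\sum_{i,l}\big(h(\lambda_i)-h(\hat\lambda_l)\big)^2(\mathbf v_i^\top\hat{\mathbf v}_l)^2. \tag{1}
$$

Let $\mu_1,\dots,\mu_{n-1}>0$ be the eigenvalues of $L^+\hat L$ on $\mathbf 1^\perp$. In suitable coordinates $(a_i)$ on signals modulo constants, $\mathcal E=\sum a_i^2$ and $\hat{\mathcal E}=\sum\mu_ia_i^2$. Spectral similarity means that every $\mu_i$ is close to $1$. We list the numbers $|\mu_i-1|/(\mu_i+1)$ as $\delta_1\ge\dots\ge\delta_{n-1}$ and set $\delta_n=0$.

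**Edge Rewiring Model.** We place no limit on the number of edges that are changed.

**Definition 1.** The graph $\hat G$ is an *$\epsilon$-rewiring* of $G$ if
$$
(1+\epsilon)^{-1}c(A)\le\hat c(A)\le(1+\epsilon)\,c(A)\qquad\text{for all }A\subseteq V.
$$

The rewiring may be adversarial, and the two graphs need not share an edge. Some of our results need only an average over the following random cut.

**Definition 2.** Draw a spanning tree of $G$ with probability proportional to the product of its edge weights, and delete one of its edges uniformly at random. The resulting bipartition of $V$ is a *tree cut* of $G$.

## 3. Main Results

We begin with a statement about an arbitrary pair of graphs. Let $A$ and $\hat A$ be tree cuts of $G$ and $\hat G$, and put
$$
\bar\epsilon=\frac12\Big(\mathbb E\,\frac{\hat c(A)}{c(A)}+\mathbb E\,\frac{c(\hat A)}{\hat c(\hat A)}\Big)-1 .
$$
An $\epsilon$-rewiring has $\bar\epsilon\le\epsilon$. We also use a bounded version. Let $A'$ be a tree cut of $2G+\hat G$ or of $G+2\hat G$, chosen by a fair coin, where graphs are added by adding weights. Put
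$$
\Delta_{\sf cut}=\mathbb E\,\frac{|\hat c(A')-c(A')|}{\hat c(A')+c(A')},\qquad 
\Delta_{\sf sp}^2=\frac1{n-1}\sum_i\delta_i^2 .
$$

**Theorem 1.** *For any two connected graphs on $V$,*
$$
\sum_{i=1}^{n-1}\frac{(\mu_i-1)^2}{\mu_i}=2\bar\epsilon\,(n-1), \tag{2}
$$
$$
\tfrac29\,\Delta_{\sf sp}^2\le\Delta_{\sf cut}\le2\,\Delta_{\sf sp}. \tag{3}
$$

*Proof.* Let $\tau$ be the total weight of the spanning trees of $G$. For a spanning forest $F$ with two components, let $w(F)$ be the product of its edge weights and $A_F$ one of its components. Kirchhoff's formula for effective resistance (see [12, Eq. (4.1)], with weights acting as edge multiplicities) reads
$$
(e_u-e_v)^\top L^+(e_u-e_v)=\tau^{-1}\sum_{F\text{ separating }u,v}w(F).
$$
The procedure in Definition 2 produces $F$ with probability $w(F)c(A_F)/((n-1)\tau)$. Every symmetric $B$ with $B\mathbf 1=0$ is a linear combination of the matrices $(e_u-e_v)(e_u-e_v)^\top$. Hence
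$$
{\rm tr}(L^+B)=\tau^{-1}\sum_Fw(F)\,\mathbf 1_{A_F}^\top B\mathbf 1_{A_F}=(n-1)\,\mathbb E\,\frac{\mathbf 1_A^\top B\mathbf 1_A}{c(A)}. \tag{4}
$$
Taking $B=\hat L$ gives $\sum\mu_i=(n-1)\mathbb E[\hat c(A)/c(A)]$. Exchanging the graphs gives the corresponding formula for $\sum\mu_i^{-1}$. Adding the two and subtracting $2(n-1)$ proves (2).

Next apply (2) to the pair $2G+\hat G$, $G+2\hat G$. Its eigenvalues are $(1+2\mu_i)/(2+\mu_i)$, so the $i$th term on the left is
$$
\frac{(\mu_i-1)^2}{(2+\mu_i)(1+2\mu_i)}\ge\frac49\,\frac{(\mu_i-1)^2}{(\mu_i+1)^2}.
$$
Both cut ratios for this pair differ from $1$ by at most $|\hat c-c|/(\hat c+c)$. The right side is thus at most $2\Delta_{\sf cut}(n-1)$, which proves the lower bound in (3).

For the upper bound, let $B$ be the matrix of the form $\sum|\mu_i-1|a_i^2$, so that $|\hat c(A)-c(A)|\le\mathbf 1_A^\top B\mathbf 1_A$ for every $A$. Apply (4) to $2G+\hat G$ and use $2c+\hat c\le2(c+\hat c)$. For a tree cut of this graph,
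$$
\mathbb E\,\frac{|\hat c-c|}{\hat c+c}\le\frac2{n-1}\sum_i\frac{|\mu_i-1|}{2+\mu_i}\le2\Delta_{\sf sp}.
$$
The graph $G+2\hat G$ is treated in the same way. ∎

By (3), two Laplacians nearly agree in most dimensions *if and only if* the graphs nearly agree on most of the random cuts $A'$. By (2), an $\epsilon$-rewiring has at most $4\epsilon n/\delta^2$ of the $\mu_i$ outside $[(1+\delta)^{-1},1+\delta]$, for any $\delta\le1$.

### 3.1. Mean Square Stability on Arbitrary Graphs

We first pass from the $\mu_i$ to the filter $R$. For the normalized GSO we use $P=(\hat DD^{-1})^{1/2}$. Degrees are cuts, so for an $\epsilon$-rewiring the diagonal entries of $P^2$ lie in $[(1+\epsilon)^{-1},1+\epsilon]$.

**Lemma 1.** *If $S=L$, then $\sigma_i(R-\hat R)\le2\delta_i$. If $S=L_{\sf norm}$ and $\hat G$ is an $\epsilon$-rewiring, then $\sigma_i(R-\hat R)\le2\delta_i+2\epsilon$.*

*Proof.* Let $M=\bar\lambda I$ or $M=\bar\lambda D$, respectively. Then $R=M^{1/2}(M+L)^{-1}M^{1/2}$. Define $R'$ by replacing $L$ with $\hat L$ in this formula.

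Put $\kappa=(1+\delta_i)/(1-\delta_i)$, and let $p_+$ and $p_-$ count the $\mu_l$ above $\kappa$ and below $1/\kappa$. Then $p_++p_-\le i-1$, and $\hat{\mathcal E}\le\kappa\mathcal E$ on a subspace of codimension $p_+$. Suppose that $x=(M+L)^{-1}M^{1/2}y$ lies in this subspace. Choosing $z=x/\kappa$ gives
$$
y^\top R'y=\max_z\big\{2y^\top M^{1/2}z-z^\top(M+\hat L)z\big\}\ge\kappa^{-1}y^\top Ry .
$$
So $R-R'$ has at most $p_+$ eigenvalues above $1-\kappa^{-1}\le2\delta_i$. By symmetry it has at most $p_-$ eigenvalues below $-2\delta_i$. Hence $\sigma_i(R-R')\le2\delta_i$.

If $S=L$, then $R'=\hat R$. Otherwise put $R''=M^{1/2}(\hat M+\hat L)^{-1}M^{1/2}=P^{-1}\hat RP^{-1}$. We have $(1+\epsilon)^{-1}R'\preceq R''\preceq(1+\epsilon)R'$, so $\|R'-R''\|_2\le\epsilon$. Also $\|R''-\hat R\|_2\le\|P^{-1}-I\|_2(\|P^{-1}\|_2+1)\le\epsilon$. ∎

**Corollary 1.** *The following hold for every graph $G$.*

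*(a) If $S=L$ and H1 holds, then $\mathbb F_{\mathcal H}^2/n\le2C_h^2\,\bar\epsilon$.*

*(b) If $S=L_{\sf norm}$, H1 holds and $\hat G$ is an $\epsilon$-rewiring with $\epsilon\le1$, then $\mathbb F_{\mathcal H}^2/n\le8C_h^2\,\epsilon$.*

*(c) If $S=L$ and H2 holds, then $\mathbb F_{\mathcal H}^2/n\le18\,C_f^2\,\Delta_{\sf cut}$.*

*Proof.* (a) The two GSOs have the same kernel, so only $i,l\ge2$ contribute to (1). By H1, $(h(a)-h(b))^2\le C_h^2(a/b+b/a-2)$ for $a,b>0$. Therefore
$$
\mathbb F_{\mathcal H}^2\le C_h^2\big({\rm tr}(\hat L^+L)+{\rm tr}(L^+\hat L)-2(n-1)\big)=2C_h^2\,\bar\epsilon\,(n-1).
$$

(b) Put $S'=D^{-1/2}\hat LD^{-1/2}$. The matrices $S,S'$ have a common kernel and relative eigenvalues $\mu_i$. As in (a), $\|\mathcal H(S)-\mathcal H(S')\|_F^2\le2C_h^2\epsilon n$.

Now let $(a,y)$ and $(b,z)$ be eigenpairs of $S'$ and $\hat S$. From $P^{-1}S'=\hat SP$ we get
$$
(a-b)\,z^\top y=b\,z^\top(P-I)y-a\,z^\top(P^{-1}-I)y .
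$$
By H1, $|h(a)-h(b)|\,|z^\top y|\le2C_h\max_\pm|z^\top(P^{\pm1}-I)y|$. Sum the squares over both eigenbases and use $\|P^{\pm1}-I\|_F^2\le n\epsilon^2/4$. This gives $\|\mathcal H(S')-\mathcal H(\hat S)\|_F^2\le2C_h^2\epsilon^2n$, and the triangle inequality finishes the proof.

(c) By (1), $\mathbb F_{\mathcal H}\le C_f\|R-\hat R\|_F$. Apply Lemma 1 and then (3). ∎

**Remark 1.** The bounds extend to GCNs. Let $x_l=\varphi(\mathcal H_l(S)x_{l-1})$, where $|h_l|\le1$, the activation $\varphi$ is odd and $1$-Lipschitz, and $x_0$ is standard Gaussian. Each $x_l$ is an odd $1$-Lipschitz function of $x_0$. It thus has mean zero, and the Gaussian Poincaré inequality gives $\mathbb E[x_lx_l^\top]\preceq I$. Since
$$
\|x_l-\hat x_l\|_2\le\|(\mathcal H_l(S)-\mathcal H_l(\hat S))x_{l-1}\|_2+\|x_{l-1}-\hat x_{l-1}\|_2,
$$
we obtain $(\mathbb E\|x_t-\hat x_t\|_2^2)^{1/2}\le\sum_{l\le t}\mathbb F_{\mathcal H_l}$.

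### 3.2. Worst Case Stability with Anchor Nodes

The exceptional dimensions in Theorem 1 depend on $\hat G$, so an adversary who sees the signal might still attack it. The next theorem provides one subspace that is protected against all rewirings.

**Theorem 2.** *For every graph $G$ and every $1\le j\le n$, there is a nonempty set $U$ of at most $j$ nodes with the following property. For every $\epsilon>0$, every $\epsilon$-rewiring $\hat G$ and every signal $x$ that is constant on $U$,*
$$
\Big|\sqrt{\hat{\mathcal E}(x)}-\sqrt{\mathcal E(x)}\Big|\le108\sqrt{\frac{\epsilon n}{j}}\,\sqrt{\mathcal E(x)} .
$$

The proof uses a functional that depends on $G$ only:
$$
K_x(r)=\min_{\|x-g\|_\infty\le r}{\rm TV}(g),\qquad N(x)=\int_0^\infty K_x(r)\,dr .
$$
It is finite, and it is unchanged by adding a constant to $x$. We first show that it controls all rewirings at once.

**Lemma 2.** *For every $\epsilon$-rewiring and every $x$, we have $\big|\hat{\mathcal E}(x)^{1/2}-\mathcal E(x)^{1/2}\big|\le4\sqrt{\epsilon N(x)}$.*

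*Proof.* For any signal $g$ and any $s>0$,
$$
\sum_ew_e|\nabla_eg|=\int c(\{g>t\})\,dt,\qquad 
\sum_ew_e\min(|\nabla_eg|,s)=\frac12\int c(\{t<g\le t+s\})\,dt .
$$
Each quantity changes by at most $\epsilon\,{\rm TV}(g)$ under the rewiring. Subtracting one from the other,
$$
\Big|\sum_e(\hat w_e-w_e)(|\nabla_eg|-s)_+\Big|\le2\epsilon\,{\rm TV}(g). \tag{5}
$$
Fix $a>0$. Let $g$ attain $K_x(r)$ and take $s=2(a+1)r$. Since $|\nabla_eg|$ and $|\nabla_ex|$ differ by at most $2r$,
$$
\sum_e\hat w_e\big(|\nabla_ex|-2(a+2)r\big)_+\le\sum_ew_e\big(|\nabla_ex|-2ar\big)_++2\epsilon K_x(r).
$$
Integrating over $r>0$ gives
$$
\frac{\hat{\mathcal E}(x)}{4(a+2)}\le\frac{\mathcal E(x)}{4a}+2\epsilon N(x).
$$
Multiplying by $4(a+2)$ and optimizing over $a$ yields $\hat{\mathcal E}\le(\sqrt{\mathcal E}+4\sqrt{\epsilon N})^2$. As (5) is two-sided, the same argument applies with $\mathcal E$ and $\hat{\mathcal E}$ exchanged and with the same $N$. ∎

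**Lemma 3.** *(a) $\sqrt{N(x+y)}\le\sqrt{N(x)}+\sqrt{N(y)}$.*

*(b) If $\psi_m\ge0$ and $\sum_m\psi_m\le b$ pointwise, then $N(\sum_m\xi_m\psi_m)\le b\sum_m\xi_m^2\,{\rm TV}(\psi_m)$.*

*Proof.* (a) For $0<\theta<1$ we have $K_{x+y}(r)\le K_x(\theta r)+K_y((1-\theta)r)$. Hence $N(x+y)\le N(x)/\theta+N(y)/(1-\theta)$, and we optimize over $\theta$.

(b) The signal $g=\sum_{m:\,b|\xi_m|>r}\xi_m\psi_m$ is within $r$ of $\sum_m\xi_m\psi_m$ in sup norm. Also ${\rm TV}(g)\le\sum_{m:\,b|\xi_m|>r}|\xi_m|\,{\rm TV}(\psi_m)$. Integrate over $r$. ∎

We therefore look for an energy-orthogonal basis of nonnegative signals with little overlap and small total variation. Hitting probabilities supply one.

**Lemma 4.** *Let $Z$ be a nonempty set of nodes and $v\notin Z$. Let $\psi(u)$ be the probability that the walk from $u$ hits $v$ before $Z$. Let $\rho$ be the expected number of distinct nodes, including $v$, that the walk from $v$ visits before hitting $Z$. Then ${\rm TV}(\psi)\le\rho\,\mathcal E(\psi)$.*

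*Proof.* Let $\Gamma$ be the inverse of the submatrix of $L$ indexed by $V\setminus Z$, extended by zeros. For $u\notin Z$, the function $\Gamma(\cdot,u)/\Gamma(u,u)$ is the probability of hitting $u$ before $Z$. Thus $\psi=\Gamma(v,\cdot)/\Gamma(v,v)$ and $\mathcal E(\psi)=1/\Gamma(v,v)$. Moreover $\rho=\sum_{u\notin Z}p_u$, where $p_u=\Gamma(v,u)/\Gamma(u,u)$.

The function $\Gamma(v,\cdot)-p_u\Gamma(u,\cdot)$ vanishes on $Z\cup\{u\}$ and is superharmonic elsewhere, so it is nonnegative. For every $u'$ this gives
$$
\Gamma(v,u)-\Gamma(v,u')\le p_u\big(\Gamma(u,u)-\Gamma(u,u')\big).
$$
The right side is nonnegative, and $\sum_{u'}w_{uu'}(\Gamma(u,u)-\Gamma(u,u'))=1$. Therefore
$$
{\rm TV}(\Gamma(v,\cdot))=\sum_{u\notin Z}\sum_{u'}w_{uu'}\big(\Gamma(v,u)-\Gamma(v,u')\big)_+\le\sum_{u\notin Z}p_u=\rho .
$$
Dividing by $\Gamma(v,v)$ proves the lemma. ∎

*Proof of Theorem 2.* By Lemma 2, it suffices to find $U$ such that
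$$
N(x)\le720\,(n/j)\,\mathcal E(x)\qquad\text{whenever $x$ is constant on }U. \tag{6}
$$

*Step 1: a random ordering.* Put $q=\lceil j/2\rceil$ and list the nodes in uniformly random order $v_1,\dots,v_n$. Split the indices $q<m\le n$ into blocks $I_i=\{m:2^iq<m\le2^{i+1}q\}$, $i\ge0$. Put $\theta_i=2^iq/n$, which is less than $1$ for nonempty blocks.

For $m\in I_i$, run a random walk from $v_m$ and define two counts:

- $X_m$ is the number of distinct nodes, including $v_m$, visited before the walk hits $\{v_1,\dots,v_{m-1}\}$.
- $Y_m$ is the number of $l\in I_i$ with $l<m$ such that the walk visits $v_l$ before any of $v_1,\dots,v_{l-1}$.

Condition on $v_m$ and on the whole walk, which almost surely visits every node. The other nodes are still in uniformly random order. The first $t$ new nodes of the walk all avoid $\{v_1,\dots,v_{m-1}\}$ with probability at most $(1-\frac{m-1}{n-1})^t\le e^{-\theta_it}$. So $\theta_i(X_m-1)$ is stochastically dominated by a standard exponential variable, and
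$$
\mathbb E\,e^{\theta_iX_m/2}\le2\sqrt e<4 .
$$
Under the same conditioning, the first visit times of $v_1,\dots,v_{m-1}$ are in uniformly random relative order. The events counted by $Y_m$ are the record events of this permutation. They are independent, and the $l$th has probability $1/l$ [16]. As $\sum_{l\in I_i}1/l\le1$,
$$
\mathbb E\,e^{Y_m/2}\le e^{\sqrt e-1}<2 .
$$

*Step 2: the anchors.* Let $\rho_m$ and $s_m$ be the expectations of $X_m$ and $Y_m$ given the ordering. Call $m\in I_i$ *good* if
$$
\theta_i\rho_m\le5(i+1)\qquad\text{and}\qquad s_m\le5(i+1),
$$
and *bad* otherwise. By the inequalities of Jensen and Markov, $m$ is bad with probability at most $6e^{-5(i+1)/2}$. The expected number of bad indices is at most
$$
\sum_{i\ge0}2^iq\cdot6e^{-5(i+1)/2}<0.6\,q .
$$
Fix an ordering with at most $q-1$ bad indices, and let
$$
U=\{v_1,\dots,v_q\}\cup\{v_m:m\text{ bad}\}.
$$
Then $|U|\le2q-1\le j$.

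*Step 3: an orthogonal basis.* For good $m$, put $Z_m=U\cup\{v_1,\dots,v_{m-1}\}$. Let $\psi_m(u)$ be the probability that the walk from $u$ hits $v_m$ before $Z_m$. Since $\psi_m(v_m)=1$ and $\psi_m$ vanishes on $Z_m$, these signals form a triangular basis of the signals vanishing on $U$.

For good $l<m$, the vector $L\psi_l$ is supported on $Z_l\cup\{v_l\}\subseteq Z_m$. Hence $\psi_m^\top L\psi_l=0$. Enlarging the target set only shortens a walk, so Lemma 4 gives
$$
{\rm TV}(\psi_m)\le\rho_m\,\mathcal E(\psi_m)\le\frac{5(i+1)}{\theta_i}\,\mathcal E(\psi_m)\qquad(m\in I_i\text{ good}). \tag{7}
$$

*Step 4: the overlap.* Let $\Psi_i$ be the sum of $\psi_m$ over good $m\in I_i$. It vanishes on $U$ and at every $v_l$ with $l\le2^iq$. For good $m\in I_i$,
$$
\Psi_i(v_m)=1+\sum_{l\in I_i\text{ good},\ l<m}\psi_l(v_m)\le1+s_m\le6(i+1).
$$
The first inequality holds because a walk that hits $v_l$ before $Z_l$ visits $v_l$ before any of $v_1,\dots,v_{l-1}$. At all remaining nodes $\Psi_i$ is harmonic. By the maximum principle, $\Psi_i\le6(i+1)$ everywhere.

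*Step 5: summing over blocks.* Subtract a constant so that $x$ vanishes on $U$. Write $x=\sum_ix^{(i)}$, where $x^{(i)}$ is spanned by the $\psi_m$ with good $m\in I_i$. Lemma 3(b), Step 4, (7) and orthogonality give
$$
N(x^{(i)})\le30\,(i+1)^2\,2^{-i}\,(n/q)\,\mathcal E(x^{(i)}).
$$
We have $\sum_i\mathcal E(x^{(i)})=\mathcal E(x)$ and $\sum_{i\geq0}(i+1)^22^{-i}=12$. By Lemma 3(a) and Cauchy–Schwarz, $N(x)\le360\,(n/q)\,\mathcal E(x)$. Since $q\ge j/2$, this proves (6). ∎

**Remark 2.** The anchors can be found in expected polynomial time. The numbers $\rho_m$ and $s_m$ are computed by solving linear systems, and a random ordering passes Step 2 with probability at least $0.4$.

### 3.3. Stability of Low Pass Filters on Graphs with $k$ Communities

A low pass filter may retain only $k\ll n$ frequencies. Its error should then be compared with $k$ rather than with $n$. This is possible under the following assumption.

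**H3$(k,\nu)$.** The nodes are partitioned into $k$ communities, and for some $\nu\in(0,1]$,
$$
\sum_vd_v(x_v-\bar x_v)^2\le\mathcal E(x)/\nu\qquad\text{for all }x,
$$
where $\bar x_v$ is the degree-weighted mean of $x$ over the community of $v$.

Suppose that each community induces a subgraph with normalized spectral gap at least $\gamma$, and that each node has at least a fraction $\theta$ of its degree inside its community. Summing the Poincaré inequalities of the communities gives H3 with $\nu=\min(1,\gamma\theta)$. The communities may have unequal sizes and densities, and the links between them may be arbitrarily weak. Every graph satisfies H3$(n,1)$.

**Theorem 3.** *Let $G$ satisfy H3$(k,\nu)$ and let $1\le j\le k$. There is a nonempty set of at most $j$ communities such that, for every $\epsilon$-rewiring and every $x$ whose means over these communities coincide,*
$$
\Big|\sqrt{\hat{\mathcal E}(x)}-\sqrt{\mathcal E(x)}\Big|\le264\sqrt{\frac{\epsilon k}{\nu j}}\,\sqrt{\mathcal E(x)} .
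$$

*Proof.* Contract each community to a node, and choose anchors satisfying (6) in the resulting $k$-node graph. (For $k=1$ this is trivial.) Lifting signals back to $G$ preserves the sup norm, the total variation and the energy. Hence $N(\bar x)\le720\,(k/j)\,\mathcal E(\bar x)$.

Put $z=x-\bar x$. Lemma 3(b), applied to the standard basis, gives $N(z)\le z^\top Dz\le\mathcal E(x)/\nu$. Since $\mathcal E(z)\le2z^\top Dz$, we also have $\sqrt{\mathcal E(\bar x)}\le(1+\sqrt2)\sqrt{\mathcal E(x)/\nu}$. Lemma 3(a) now yields
$$
\sqrt{N(x)}\le66\sqrt{k\,\mathcal E(x)/(\nu j)},
$$
and Lemma 2 completes the proof. ∎

**Corollary 2.** *Assume H2 and H3$(k,\nu)$, and let $\hat G$ be an $\epsilon$-rewiring with $\epsilon\le1$. For both GSOs and every cutoff $\bar\lambda$,*
$$
\mathbb D_{\mathcal H}\le C\,C_f\sqrt{\epsilon k/\nu}, \tag{8}
$$
$$
\frac{\mathbb F_{\mathcal H}^2}{k}\le C\,C_f^2\,\frac\epsilon\nu\log\Big(2+\frac\nu\epsilon\Big)+\frac2k\sum_{i>k}\big(h(\lambda_i)^2+h(\hat\lambda_i)^2\big). \tag{9}
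$$

*Proof.* Put $t=264\sqrt{\epsilon k/(\nu j)}$. The subspace in Theorem 3 has codimension at most $j-1$. So at most $j-1$ of the numbers $\sqrt{\mu_l}$ exceed $1+t$, and at most $j-1$ are below $1-t$. As $|\mu-1|/(\mu+1)\le2|\sqrt\mu-1|$, we get $\delta_{2j-1}\le2t$. Taking $j=\lceil i/2\rceil$ and using Lemma 1 together with $0\preceq R,\hat R\preceq I$,
$$
\sigma_i(R-\hat R)^2\le\min\Big\{1,\ \frac{C\epsilon k}{\nu i}\Big\},\qquad1\le i\le k. \tag{10}
$$

To prove (8), expand $f(z)=f(0)+(f(1)-f(0))z+\sum_{m\ge1}b_m\sin(\pi mz)$. Parseval's identity for $f''$ and Cauchy–Schwarz give $\sum_m\pi m|b_m|\le\|f''\|_\infty$. For symmetric matrices, $\|\sin X-\sin Y\|_2\le\|X-Y\|_2$. Hence $\|f(R)-f(\hat R)\|_2\le C_f\|R-\hat R\|_2$, and (10) with $i=1$ gives (8).

To prove (9), split the sum in (1). The terms with $i,l>k$ total at most $2\sum_{i>k}(h(\lambda_i)^2+h(\hat\lambda_i)^2)$. Each other term is at most $C_f^2(\mathbf v_i^\top(R-\hat R)\hat{\mathbf v}_l)^2$. These terms lie in $k$ rows and $k$ columns, so they total at most $2C_f^2\sum_{i\le k}\sigma_i(R-\hat R)^2$. Finally, apply (10) and the bound
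$$
\sum_{i\le k}\min(1,ak/i)\le ak\big(1+\log_+(1/a)\big),\qquad a>0. \qquad ∎
$$

Unlike [1, Theorem 1], the bound (8) contains no eigenvector term and no stop band term. It tends to zero with $\epsilon$, uniformly in $n$ and in the cutoff, for adversarial rewirings of a deterministic graph. The last term in (9) vanishes when $h$ is zero from $\min(\lambda_{k+1},\hat\lambda_{k+1})$ onward. Such a low pass filter is therefore stable in mean square however many communities there are.

## 4. Tightness Examples

The following examples are solved exactly.

**A Closed Path.** Let $G$ be the unit weight path on $n$ nodes. Add an edge of weight $\epsilon$ between its ends to obtain $\hat G$, in the spirit of the example in [5]. This is an $\epsilon$-rewiring, because every cut that separates the ends contains a path edge.

Take $S=L$, $\mathcal H(S)=R$ and $\bar\lambda=\lambda_2=4\sin^2(\pi/2n)$. Put $b=e_1-e_n$ and $y=(\bar\lambda I+L)^{-1}b$. Then $b^\top y\le n$, and
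$$
\bar\lambda\|y\|_2^2\ge\frac{(\mathbf v_2^\top b)^2}{4\lambda_2}=\frac{\cot^2(\pi/2n)}{2n}\ge\frac n8 .
$$
By the Sherman–Morrison formula,
$$
\mathbb D_{\mathcal H}=\mathbb F_{\mathcal H}=\frac{\epsilon\bar\lambda\|y\|_2^2}{1+\epsilon\,b^\top y}\ge\frac{\epsilon n}{8(1+\epsilon n)} .
$$
For $\epsilon\le1/2$ and $n=\lceil1/\epsilon\rceil$, this gives $\mathbb D_{\mathcal H}\ge1/16$ and $\mathbb F_{\mathcal H}^2/n\ge\epsilon/512$. Thus no operator norm bound tending to zero with $\epsilon$ holds uniformly over all graphs, and the order $\epsilon$ in Corollary 1(a) is optimal.

Now give the path edges of $\hat G$ weight $(1+\epsilon)^{-1}$, and give the closing edge weight $(1+\epsilon)-(1+\epsilon)^{-1}$. This is again an $\epsilon$-rewiring. It has $\sum\mu_i=(1+\epsilon)(n-1)$, and $n-2$ of the $\mu_i$ equal $(1+\epsilon)^{-1}$. The left side of (2) is at least $2\epsilon(n-1)-(1+\epsilon)$. So the bound $2\epsilon(n-1)$ has the best possible constant for every $\epsilon$.

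**Moving Pendant Nodes.** Split a unit weight path into $j$ segments of $m$ edges. Give each segment a pendant node, attached with weight $\epsilon$ to its left end in $G$ and to its right end in $\hat G$. Then $n=j(m+1)+1$. Moving a pendant changes a cut by at most $\epsilon$, and only if its segment is cut, so this is an $\epsilon$-rewiring.

Consider signals that are linear on each segment. Let $t_a$ be the increment along segment $a$, and $s_a$ the value at its pendant minus the value at its left end. Then
$$
\mathcal E=\sum_a\Big(\frac{t_a^2}m+\epsilon s_a^2\Big),\qquad 
\hat{\mathcal E}=\sum_a\Big(\frac{t_a^2}m+\epsilon(s_a-t_a)^2\Big).
$$
Each segment has relative eigenvalues $\mu>1$ and $1/\mu$, where $\mu+1/\mu=2+\epsilon m$. Hence $\hat{\mathcal E}=\mu\,\mathcal E$ on a space of dimension $j$ modulo constants, and
$$
\sqrt\mu-1\ge\tfrac12\sqrt{\epsilon m}\ge\sqrt{\epsilon n/(12j)} .
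$$
Every subspace of codimension $j-1$ contains a nonconstant signal from this space. The rate in Theorem 2 is therefore optimal for every $j$ and $\epsilon$, even among arbitrary subspaces chosen after the rewiring is known.

**Chains of Communities.** In either example, replace each node by a heavy clique of a common size, and each edge by the matching between corresponding clique nodes. The cut condition holds layer by layer, and H3 holds with $\nu=1/2$. Signals that are constant on cliques reproduce the computations above with $k$ in place of $n$. So the rate $\sqrt{\epsilon k/j}$ in Theorem 3 is optimal, and $\mathbb D_{\mathcal H}$ can be of constant order once $\epsilon k\ge1$.

**Conclusions.** The approximate cut values of a graph determine its Laplacian outside a small number of dimensions. These dimensions can be fixed in advance, and their number scales with the number of communities. This establishes, for arbitrary graphs and adversarial rewirings, the link between community structure and filter stability proposed in [1]. We do not claim that the dependence on $\nu$ or the logarithm in (9) is optimal. It remains open whether H3 can be replaced in Theorem 3 by a lower bound on $\lambda_{k+1}(L_{\sf norm})$ alone.
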